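# The on-line Minority Game with evolving capitals: stationary state and non-Gaussian returns in the inefficient phase at moderate investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line Minority Game with random information in which each speculator holds one strategy and invests a fraction $\varepsilon$ of an evolving capital. We work in the inefficient phase, with $\varepsilon$ fixed below an explicit bound that tends to zero at the transition. In this range we compute the long-time wealth, predictability and volatility rigorously in the thermodynamic limit. All three follow from one scalar equation. Fewer than half of the speculators hold capital, and their capitals follow Gamma laws with a common scale. Every limiting distribution of returns is a non-trivial scale mixture of Gaussians, so non-Gaussian returns are here neither a transient nor a finite-size effect. Volatility clustering, by contrast, disappears in the limit.

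## 1. Introduction

A main reason for studying the Minority Game (MG) [1,2] is the hope of deriving the statistics of price changes from the behaviour of traders. With this aim Challet, Chessa, Marsili and Zhang [3] let agents reinvest their gains, and observed fat tails and volatility clustering in simulations. Galla and Zhang [4] reduced that model to one strategy per agent. Using generating functionals they solved its *batch* version, in which every update is averaged over the public information. They found a transition at a critical number $\alpha_c$ of information patterns per agent. Above it the market is predictable and half of the speculators survive.

The batch dynamics comes to rest, and so cannot describe fluctuating capitals. These belong to the *on-line* game, in which agents respond to one pattern at a time. Two questions were left open in [4]. How does the on-line game differ from the batch game? Are its non-Gaussian returns only a finite-size or transient effect? Later simulations [5] showed that the invested fraction $\varepsilon$ matters more than had been thought.

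The on-line game is a multiplicative form of stochastic gradient descent on a fixed data set. High-dimensional limits of such algorithms are known for least squares [6], for multi-index models over bounded rescaled times [7], and for diagonal linear networks with fresh data at every step [8]. It is also known that multiplicative noise can generate an $\ell^1$ penalty [9], and that Gamma laws are stationary for suitable Lotka–Volterra systems [10,11]. These results do not give the long-time state of the game. Its data are reused, its drift is not Lipschitz, and the strength of its noise is set by the market itself.

In this paper we answer both questions for $\alpha>\alpha_c$ and for $\varepsilon$ satisfying the explicit condition (4) below. Theorem 1 gives the stationary order parameters and the wealth distribution. Theorem 2 shows that returns remain non-Gaussian. No expansion in $\varepsilon$ is made and no ergodicity is assumed. The time horizon may grow arbitrarily fast with the system size, provided the number of rounds per agent diverges.

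The proof balances energy against entropy, in the spirit of the entropy method for hydrodynamic limits [12]. We condition on the macroscopic history of the market, and use Marton's coupling [13] to show that the information remains almost uniform. A Lindeberg replacement [14], valid uniformly over initial states, then produces a process whose entropy can be estimated.

## 2. On-line Minority Game with dynamical capitals

### 2.1. Model

There are $N$ agents and $P$ information patterns. Agents $i\le n$ are speculators and the others are producers. As $N\to\infty$ we let $P/N\to\alpha$ and $n/N\to1-p$, with $0<p<1$. We put $\nu=(1-p)/\alpha$ and $\alpha_c=(1-p)/2$, so that $\alpha>\alpha_c$ means $\nu<2$. The strategy table consists of independent fair signs $a_i^\mu$.

For vectors of any length we write
$$\langle u,v\rangle=P^{-1}u\cdot v,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=P^{-1}\textstyle\sum_i|u_i|.$$
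The Euclidean and maximum norms are $|u|$ and $|u|_\infty$. Functions act entry by entry, $\odot$ is the entrywise product, and $e_\mu$ is a coordinate vector. The letter $Z$ denotes standard Gaussian variables or vectors.

The producers have deterministic, non-negative, uniformly bounded capitals $c_j$. We choose the unit of money so that $P^{-1}\sum_{j>n}c_j=W>0$ is fixed, and assume $P^{-1}\sum_{j>n}c_j^2\to B$. Let $X_{\mu i}=a_i^\mu/\sqrt P$ for $i\le n$, and $b_\mu=\sum_{j>n}a_j^\mu c_j/\sqrt P$. If $c$ is the vector of speculators' capitals, the rescaled excess demands, speculative wealth and volume are
$$A=Xc+b,\qquad C=\langle\mathbf 1,c\rangle,\qquad V=W+C. \tag{1}$$
In round $t$ a pattern $\mu_t$ is drawn uniformly and independently. The return and the update are those of [4]:
$$r(t)=\frac{A_{\mu_t}(t)}{\sqrt P\,V(t)},\qquad c_i(t+1)=c_i(t)\,[1-\varepsilon a_i^{\mu_t}r(t)]. \tag{2}$$
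Note that $|r|\le1$. The initial capitals lie in a fixed compact subset of $(0,\infty)$, and may depend on the table.

Over a horizon of $t_N$ rounds, the predictability is the mean square of the average demand given the pattern:
$$H=\Big\|\frac P{t_N}\sum_{t<t_N}A_{\mu_t}(t)e_{\mu_t}\Big\|^2 .$$

We say that a statement holds *for typical tables* if there are sets of tables, of probability tending to one, such that it holds along every sequence of tables taken from these sets.

### 2.2. Stationary state

Define
$$f_j(u)=E\big[(Z-u)^j1_{Z>u}\big],\qquad g(u)=\sqrt{B\,[1-\nu f_2(u)]}. \tag{3}$$
On the half-line where $\nu f_2<1$ the function $g$ is strictly concave, and $g'=\nu Bf_1/g$ decreases from $\infty$ to $0$. With $\kappa=\nu B/W^2$, our standing assumption is
$$\alpha>\alpha_c,\qquad 0<\varepsilon\le\left[2\max(1,\kappa)+\frac12\sqrt{\frac{\kappa\,\alpha_c}{\pi(\alpha-\alpha_c)}}\right]^{-1}. \tag{4}$$
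The square root in (4) equals $g'(0)/W$. Let $\theta>0$ solve
$$2\theta\,[W+g'(\theta)]=\varepsilon\,g(\theta). \tag{5}$$
A solution exists by continuity. Theorem 1 applies to any solution, and therefore implies that there is only one. Put
$$
\begin{gathered}
C_*=g'(\theta),\qquad V_*=W+C_*,\qquad h_*=g(\theta)-\theta C_*,\\
q=B/g(\theta),\qquad T=\theta h_*,\qquad \sigma_*^2=h_*^2+TC_*.
\end{gathered}\tag{6}
$$
Finally, let $m$ minimise $\|Xc+b\|$ over $c\ge0$ with $\langle\mathbf 1,c\rangle=C_*$, and write $A^*=Xm+b$.

**Theorem 1.** *Assume (4), let $t_N/N\to\infty$, and let $t$ be uniform on $\{0,\dots,t_N-1\}$. For typical tables the following hold as $N\to\infty$.*

*(a) In probability, $C(t)\to C_*$, $H\to h_*^2$ and $\|t_N^{-1}\sum_{s<t_N}c(s)-m\|\to0$.*

*(b) The conditional mean of $Pr(t)^2$ given the past, which is $\|A(t)\|^2/V(t)^2$, converges in $L^1$ to $\sigma_*^2/V_*^2$.*

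*(c) The empirical law of the pairs $(m_i,c_i(t))$ converges weakly, in probability, to the law of a pair $(\mathsf m,\mathsf c)$. Here $\mathsf m=q(Z-\theta)_+$. Given $\mathsf m$, the variable $\mathsf c$ is Gamma distributed with shape $\mathsf m/T$ and scale $T$, and it vanishes if $\mathsf m=0$.*

We add three remarks.

(i) For $p=1/2$ and equal producers, $\kappa=1$. Condition (4) then allows every $\varepsilon\le1/3$ at $\alpha=1$, $0.4$ and $0.27$, the three inefficient markets whose returns are shown in [4]. For fixed small $\varepsilon$ it excludes only an interval of width $O(\varepsilon^2)$ above $\alpha_c$.

(ii) The batch solution of [4] is the limiting case $\theta=0$. On-line, the fraction of speculators holding capital is $f_0(\theta)<1/2$. In the example of (i), with $\alpha=1$ and $\varepsilon=1/3$, one finds $\theta\simeq0.17$. The speculators' wealth is then about 23% below its batch value.

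(iii) Equations (5) and (6) give an exact relation between volatility and predictability,
$$\sigma_*^2=\frac{h_*^2}{1-\varepsilon C_*/(2V_*)}.$$

## 3. Analytical solution

Below, $K$ denotes constants and $\mathcal L$ denotes powers of $\log P$. Both may change from line to line. Lemmas 1 and 2 amount to countably many statements of probability tending to one, so a diagonal argument defines the typical tables. After Lemma 2 the table is held fixed.

### 3.1. The static problem

For $C\ge0$ let
$$h(C)=\sup_u\,[g(u)-uC]. \tag{7}$$
This function is continuous and convex, with $h\ge g(0)>0$, $h'(0)=-\infty$ and $h(C_*)=h_*$.

**Lemma 1.** *For typical tables:*

*(a) $\|X\|_{\rm op}\le K$, $\langle\mathbf 1,b^4\rangle\le K$, and $\|c\|\le K\|Xc\|$ for all $c\ge0$.*

*(b) The empirical laws of $m$ and $A^*$ converge, with their second moments, to those of $q(Z-\theta)_+$ and $h_*Z$.*

*(c) If $c\ge0$ and $v$ have bounded norms and $\|v\|_1\to0$, then $\|Xc+b+v\|\ge h(\langle\mathbf 1,c\rangle)-o(1)$.*

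*(d) If $c\ge0$, $\langle\mathbf 1,c\rangle\to C_*$ and $\|Xc+b\|\le h_*+o(1)$, then $\|c-m\|\to0$.*

*Proof.* We use Theorem II of Oymak and Tropp [15], which in our normalisation reads as follows. Let $\mathcal C$ be a deterministic closed set, bounded in $\|\cdot\|$. With probability tending to one,
$$\min_{\mathcal C}\|Xc+b\|\ \ge\ E\min_{\mathcal C}\Big[\sqrt{B+\|c\|^2}-\langle Z,c\rangle\Big]-o(1), \tag{8}$$
provided the expectation is bounded below by a positive constant. For convex $\mathcal C$ the reverse inequality holds too, up to $o(1)$.

The first two claims in (a) are standard. For the third, apply (8) without producers to $\{c\ge0:\|c\|=1\}$. The right-hand side tends to $1-\sqrt{\nu/2}>0$.

The function $\sqrt{B+\|c\|^2}-\langle Z-u\mathbf 1,c\rangle$ is strongly convex on bounded sets. Its minimum over $c\ge0$ is $g(u)+o(1)$. The minimiser is within $o(1)$ of $c^u=B(Z-u)_+/g(u)$, and $\langle\mathbf 1,c^u\rangle\to g'(u)$. For a compact interval $I\subset[0,\infty)$, $I\ne\{0\}$, and large $L$, put
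$$\mathcal C_I=\{c\ge0:\ \langle\mathbf 1,c\rangle\in I,\ \|c\|\le L\}.$$
By (8), the minimum of $\|Xc+b\|$ over $\mathcal C_I$ tends to $h_I=\min_Ih$.

Now let $I$ be a short interval around $C_*$. Apply (8) to those $c\in\mathcal C_I$ whose empirical law is at Wasserstein-2 distance at least $\gamma$ from that of $q(Z-\theta)_+$. By strong convexity the bound exceeds $h_*$ by a positive constant, if $I$ is short enough. Every sequence as in (d) therefore has this limiting law. This applies to $c$, $m$ and $(c+m)/2$, so their norms have the same limit. The parallelogram identity gives (d).

Next let $A^I$ be the optimal residual $Xc+b$ on a general $\mathcal C_I$. Its $\mu$th entry is no larger in modulus than the $\mu$th residual of a minimiser computed without row $\mu$. That minimiser is independent of the row, so Hoeffding's inequality gives $|A^I|_\infty\le\log P$. By convexity, $d^I=A^I/\|A^I\|$ satisfies
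$$\langle d^I,Xc+b\rangle\ge\|A^I\|\qquad(c\in\mathcal C_I). \tag{9}$$

We show that the empirical law of $d^I$ becomes standard Gaussian, following the method of [15,17]. Consider
$$\max_d\min_c\,\langle d,Xc+b\rangle .$$
Here $c\in\mathcal C_I$ with $|c|_\infty\le\log P$. The maximum is over $d$ with $\|d\|=1$, $|d|_\infty\le\log^2P$, and empirical law at Wasserstein-2 distance at least $\gamma$ from the standard Gaussian.

For a Gaussian table, Gordon's inequality [16] bounds the upper tail of this quantity by twice that of
$$\max_d\min_c\Big[\sqrt{B+\|c\|^2}\,\langle Z',d\rangle-\langle Z,c\rangle\Big]+o(1).$$
Choose $u$ so that $g'(u)$ minimises $h$ on $I$, and insert $c^u$, rescaled by $1+o(1)$ to lie in $\mathcal C_I$. Since $\langle Z',d\rangle\le1-\gamma^2/2+o(1)$, the value is below $h_I$ by a positive constant.

To pass to a table of signs, replace both sets by $P^{-1}$-nets, of size $e^{O(P\log P)}$. Replace the maximum and minimum by their log-sum-exp versions at inverse temperature $P\log^2P$. These changes cost $o(1)$. The third derivative of a smooth test function of the result, with respect to one entry of the table, is $O(\mathcal LP^{-5/2})$. Exchanging the $O(P^2)$ entries one at a time therefore also costs $o(1)$.

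By (9), $d^I$ cannot belong to the set of vectors $d$ considered. This completes (b). It also shows that the squared entries of $d^I$ are uniformly integrable, so that $\langle d^I,v\rangle\to0$ for $v$ as in (c). Then (c) follows from (9) on short intervals. ∎

### 3.2. Replacing the noise

A *word* is a product of a bounded number of factors $X$, $X^{\mathsf T}$ and $n\times n$ diagonal matrices with entries in $[-1,1]$. For an $n\times P$ word put $U^\circ=U$. For a $P\times P$ word put $U^\circ=U-P^{-1}({\rm tr}\,U)\,\mathrm{Id}$. The next lemma holds for all diagonal factors at once, so they may later depend on the table.

**Lemma 2.** *For typical tables and all words $U,U'$ of the same shape:*

*(a) $\sum_\mu\max_j(U^\circ_{j\mu})^2\le\mathcal L$.*

*(b) For $|v|_\infty\le1$, the diagonal of $U^\circ{\rm diag}(v)U'^{\circ\mathsf T}$ is within Euclidean distance $\mathcal L$ of $\langle\mathbf 1,v\rangle$ times a vector independent of $v$. For $P\times P$ words that vector is constant.*

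*(c) For $P\times P$ words, ${\rm tr}\,U$ is within $\mathcal L\sqrt P$ of its mean over tables at fixed diagonal factors.*

*Proof.* Let $F={\rm tr}(Y\mathcal W)$, where $\|Y\|_{\rm HS}\le1$ and $\mathcal W$ is a product of $j$ factors $X,X^{\mathsf T}$ and of deterministic contractions. Flipping $a_i^\mu$ changes $X$ by $\pm2P^{-1/2}e_\mu e_i^{\mathsf T}$. Expand the resulting change of $F$.

A term in which $l$ factors are changed is at most $KP^{-l/2}(1+\|X\|_{\rm op})^j$ times one entry of $\mathcal W_2Y\mathcal W_1$. Here $\mathcal W_1$ and $\mathcal W_2$ are the parts of the product before the first change and after the last. As $(\mu,i)$ varies, an entry occurs once if $l=1$, and $O(P)$ times if $l\ge2$. The sum of the squared changes is therefore at most $K(1+\|X\|_{\rm op})^{4j}/P$.

For functions of independent signs and $s\ge2$, the $L^s$ norm of $F-EF$ is at most $K\sqrt s$ times the $L^s$ norm of the square root of this sum [18, Theorem 2]. The $L^s$ norm of $\|X\|_{\rm op}$ is at most $K(1+\sqrt{s/P})$. Taking $s=2$ and $s=P\log^2P$ gives
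$${\rm Var}\,F\le K/P,\qquad \Pr(|F-EF|>\mathcal L)\le e^{-P\log^2P}.$$
The second bound survives a union over polynomially fine nets of $O(P)$ real parameters, and over all maps $\mu\mapsto j(\mu)$.

By sign and permutation symmetry, $EU$ is zero for $n\times P$ words and a multiple of the identity for $P\times P$ words. We first prove the lemma with $U-EU$ in place of $U^\circ$. Testing against matrices $\sum_\mu\lambda_\mu e_\mu e_{j(\mu)}^{\mathsf T}$ with $|\lambda|=1$ gives (a), and hence (c).

Testing against diagonal matrices reduces (b) to its expectation. For $n\times P$ words this has the stated form, because the patterns are exchangeable. For $P\times P$ words exchangeability gives the same form up to $O(1/P)$ in each entry, by the variance bound. Finally, by (c), passing to $U^\circ$ adds $O(\mathcal LP^{-1/2})$ times the identity, which preserves (a) and (b). ∎

A *network* maps finitely many inputs $\xi_k\in\mathbb R^P$ to $F=f(z_1,\dots,z_L)\in\mathbb R^n$ through layers
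$$z_l=X^{\mathsf T}X\,f^{(l)}(z_1,\dots,z_{l-1})+X^{\mathsf T}(\text{a sum of inputs}).$$
The functions act agent by agent, and may depend on the agent and the table in any way. Their derivatives of orders one to three, and the depth $L$, are bounded independently of $P$.

Consider $O(P)$ rounds, divided into finitely many consecutive blocks $k$. Suppose that $\mu'_t$ is uniform given the past, and that $u_t\in\mathbb R^P$ is predictable with $|u_t|_\infty\le K\log P$. Put
$$\omega_t=u_t\odot(e_{\mu'_t}-\mathbf 1/P),\qquad \xi_k=\sum_{t\in k}\omega_t .$$
Suppose also that numbers $v_k$, known at the start, exceed $P^{-1}\sum_{t\in k}\|u_t\|^2$ by at most $1/P$.

Let $F_t$ be the mean of $F$ when the increments before round $t$ are kept, and the rest of each $\xi_k$ is replaced by an isotropic Gaussian vector. Its variance per entry is the part of $v_k$ not yet spent. Thus $F_0$ is the mean of $F$ for independent inputs $\sqrt{v_k}Z_k$, and the final value of $F_t$ is within Euclidean distance $K$ of $F(\xi)$.

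**Lemma 3.** *There are predictable matrices $J_t$, each an average of Jacobians $\partial F/\partial\xi_k$ with $k$ the block of $t$, such that*
$$E\max_t\Big|F_t-F_0-\sum_{s<t}J_s\omega_s\Big|^2\le\mathcal L, \tag{10}$$
$$E\max_t\,\langle\mathbf 1,F_t-F_0\rangle^2\le\mathcal L/P. \tag{11}$$

*Proof.* Perturb one input by $\omega$. Let $\lambda_l$ be the linearised change of $z_l$, and put $\rho=\max_l|\lambda_l|_\infty$. Each $\lambda_l$ is a bounded combination of vectors $U\omega$, with $U$ a word. By induction over the layers, each true change differs from its linearisation by a vector $e$ with $|e|\le K\rho|\omega|$.

In Euclidean norm, $f(z+\lambda)$ differs from its second-order Taylor polynomial by $O(\rho^2|\lambda|)$. Also
$$f(z+\lambda+e)-f(z+\lambda)=f'(z)e+O(\rho|e|+|e|^2).$$
A second induction therefore gives
$$F(\xi+\omega)=F(\xi)+\nabla F\,\omega+\sum_{l,l'}\Theta_{ll'}(\lambda_l\odot\lambda_{l'})+O\big(\rho^2(|\omega|+|\omega|^2)\big),$$
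where the matrices $\Theta_{ll'}$ have bounded norm and do not depend on $\omega$.

Let $\omega$ be either $\omega_t$ or $\|u_t\|Z/\sqrt P$. Both are centred. Both satisfy $E[\rho^2(1+|\omega|^2)]\le\mathcal L/P$, the first by Lemma 2(a). The covariance of $\omega_t$ is ${\rm diag}(u_t^2)/P-u_tu_t^{\mathsf T}/P^2$. By Lemma 2(b), the two means of $\lambda_l\odot\lambda_{l'}$ differ by at most $\mathcal L/P$.

Now $F_{t+1}$ and $F_t$ are Gaussian averages of $F(\xi+\omega)$ for these two choices, with the same random base point $\xi$. Let $J_t$ be the average of $\nabla F$ over that point. Then $F_{t+1}-F_t-J_t\omega_t$ has conditional mean of norm at most $\mathcal L/P$, and conditional mean square at most $\mathcal L/P$. Summing and using Doob's inequality gives (10). Since $E\langle\mathbf 1,J_t\omega_t\rangle^2\le\mathcal L/P^2$, (11) follows. ∎

### 3.3. Effective process

From now on $\mathbb E$ includes the average over the uniform time $t$, and $\eta=\varepsilon/V$.

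**Moment bounds.** In one round $V$ changes by $-\varepsilon r(A_\mu-b_\mu)/\sqrt P$, where $\mu=\mu_t$. Since $\varepsilon r^2\le1$,
$$P\,[V(t+1)^2-V(t)^2]\le\varepsilon(b_\mu^2-A_\mu^2).$$
Summing over time and using Lemma 1(a), we obtain
$$\mathbb E\|A\|^2+\mathbb E\|c\|^2\le K. \tag{12}$$

Put $x=\log c$. Starting from any state $x^0$, the dynamics (2) reads
$$x(t)=x^0+X^{\mathsf T}y(t)-\Xi(t)\mathbf 1 .$$
In round $t$, $y$ increases by $-\sqrt P\,{\rm artanh}(\varepsilon r)\,e_{\mu_t}$ and $\Xi$ increases by $-\frac12\log(1-\varepsilon^2r^2)$. For predictable vectors $\beta(t)$ and at most $P$ rounds, separating drift and martingale gives
$$E\Big\|\sum_t\beta_{\mu_t}(t)e_{\mu_t}\Big\|^2\le\frac4P\sum_tE\|\beta(t)\|^2. \tag{13}$$
Hence over $\delta P$ rounds, with $\delta\le1$, the largest change of $x$ has mean norm $O(\sqrt\delta)$. The largest change of $V$ has mean $O(\delta)$.

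**Large entries.** The bound (12) allows a few agents or patterns to carry a finite share of the second moment. We separate these off.

It suffices to prove the theorem along a subsequence of any given subsequence. Pass to one along which the finite measures
$$\mathbb E\,\frac1P\Big(\sum_ic_i^2\delta_{c_i}+\sum_\mu A_\mu^2\delta_{|A_\mu|}\Big)$$
converge vaguely. If $\Omega\le\log P$ tends to infinity slowly enough, their mass on $(R,\Omega]$ vanishes as $P\to\infty$ and then $R\to\infty$. Let $\Lambda\le\Omega$ tend to infinity at a rate to be fixed below. Define
$$c^\sharp=c1_{c>\Omega},\qquad A^\sharp=A1_{|A|>\Omega},\qquad A^\circ=A1_{|A|\le\Lambda},\qquad \varphi_R(x)=\frac{Re^x}{R+e^x}.$$
The function $\varphi_R$ has bounded derivatives. It satisfies $0\le\varphi_R'\le\varphi_R\le\min(R,c)$ and $c-\varphi'_R\le2c^2/R$, and $\varphi_R'$ increases with $R$.

Divide time into *blocks* of $\lfloor\delta P\rfloor$ rounds, and group these into *windows* of $M/\delta$ blocks. The incomplete last window is a vanishing fraction of the horizon. A bar denotes an average over a block. We use two cutoffs $R<R'$, and take limits in the order
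$$P\to\infty,\qquad\delta\to0,\qquad R'\to\infty,\qquad M\to\infty,\qquad R\to\infty. \tag{14}$$
The sign $\approx$ means that a difference vanishes in this limit, in mean for scalars and in mean square norm for vectors. When taking weak limits we let the parameters depend on $P$ so slowly that (14) becomes a single sequence.

By the choice of $\Omega$,
$$c\approx\varphi_R(x)+c^\sharp,\qquad A\approx A^\circ+A^\sharp, \tag{15}$$
and likewise with $R'$. The squared entries of $A^\circ$ and $\varphi_R(x)$ are uniformly integrable, and hence so are their squared norms.

**The record of a window.** Measure $y$ and $\Xi$ from the start of the window containing $t$, and put $u_t=-\eta(t)A^\circ(t)$. For each block $k$ of this window we record the following data.

- Four scalars, rounded to multiples of $1/P$: the values $C_k$ and $\Xi_k$ at the end of the block, $\tau_k=P^{-1}\sum_{t\in k}\eta(t)$ rounded down, and $v_k=P^{-1}\sum_{t\in k}\|u_t\|^2$ rounded strictly up.
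- Five vectors, with entries rounded towards zero to integers: the block averages of $c^\sharp$, $A^\sharp$, $\eta c^\sharp$ and $\eta A^\sharp$, and the sum of those increments of $y$ for which $|A_{\mu_t}|>\Omega$.

Each of these vectors $v$ has $\mathbb E\|v\|_1=O(1/\Omega)$, by (12). Its squared rounding error is at most $\|v\|_1$. An integer random variable whose first absolute moment tends to zero has entropy tending to zero, and each scalar has entropy $O(\log P)$. The whole record therefore has entropy $o(P)$, uniformly in $\Lambda$.

Let $\mathbb E'$ denote expectation conditional on the indices of the window and block, the initial state of the window, and its record.

**Restoring uniform information.** Given the record, the $\mu_t$ are no longer uniform. By the chain rule, however, the relative entropies of their successive conditional laws, with respect to the uniform law, have mean sum at most the entropy of the record.

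Using fresh randomness, couple each $\mu_t$ maximally to a pattern $\mu'_t$ that is uniform given the record and the past of both sequences. By Pinsker's inequality the sequences differ in $o(P)$ rounds on average. In either sequence the number of visits to a pattern has bounded third moment. By Cauchy–Schwarz, the number of mismatched visits to a pattern therefore has mean square $o(1)$, on average over patterns. Consequently
$$\mathbb E\Big\|\sum_{t\in k}u_t\odot(e_{\mu_t}-e_{\mu'_t})\Big\|^2\le\Lambda^2o(1).$$
We let $\Lambda$ grow slowly enough that this vanishes. Define $\omega_t$ and $\xi_k$ from $u_t$ and $\mu'_t$ as in Section 3.2. The hypotheses of Lemma 3 now hold conditionally on the record.

**The recursion.** Define
$$
\begin{aligned}
y_k&=y_{k-1}-\tau_kX\varphi_{R'}(x_{k-1})+\beta_k+\xi_k,\qquad y_0=Z_0/\sqrt M,\\
x_k&=x^0+X^{\mathsf T}y_k-\Xi_k\mathbf 1.
\end{aligned}\tag{16}
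$$
Here $Z_0$ is independent of everything else. The vector $\beta_k$ is computed from the record. It is the sum of the large increments plus $-\tau_kb-\delta X\overline{\eta c^\sharp}+\delta\,\overline{\eta A^\sharp}$.

At the ends of blocks the true $y$ satisfies the same recursion, started from $0$, with errors $\epsilon_k$. Indeed, an increment with $|A_{\mu_t}|\le\Lambda$ equals $u_t\odot e_{\mu_t}$, up to a relative error $O(\Lambda^2/P)$. After $\mu_t$ is changed to $\mu'_t$ this becomes $\omega_t+u_t/P$, and we insert (15) into $u_t/P$. There are three kinds of error.

- Rounding, the coupling, and entries of $A$ between $\Lambda$ and $\Omega$ give errors that vanish as $P\to\infty$. For the last of these we use (13).
- Freezing $\varphi_{R'}(x)$ during a block gives a total error that vanishes as $\delta\to0$.
- The truncation in (15) gives a total error that vanishes as $R'\to\infty$.

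Thus $\mathcal E=\|y_0\|+\sum_k\|\epsilon_k\|$ satisfies $\mathbb E\mathcal E^2\to0$ in the limit (14).

Let $\Delta$ denote differences between two solutions, and write $\Delta\varphi=\Delta[\varphi_{R'}(x)]$. For small $\delta$ we have $\tau_kR'\|X\|_{\rm op}^2<1$, and hence
$$\|\Delta y-\tau_kX\Delta\varphi\|^2\le\|\Delta y\|^2-\tau_k\langle\Delta\varphi,\Delta x\rangle .$$
In particular the deterministic step is non-expansive. Comparing the game with (16) by induction gives
$$\|\Delta y_k\|^2+\sum_{j\le k}\tau_j\langle\Delta\varphi,\Delta x\rangle_{j-1}\le\mathcal E^2. \tag{17}$$
For $t$ in block $k$ it follows that $\varphi_R(x(t))\approx\varphi_R(x_k)\approx\varphi_R(x_{k-1})$, and likewise for $\varphi_R'$. With $\psi_k=X\varphi_R(x_k)+b$ we obtain
$$\overline{A^\circ}\approx\psi_k+X\overline{c^\sharp}-\overline{A^\sharp}. \tag{18}$$

We also need a bound at the cutoff $R'$. For $\gamma>0$ and real $x,x'$, the function $\varphi=\varphi_{R'}$ satisfies
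$$\varphi(x')\le e^\gamma\varphi(x)+\gamma^{-1}(\varphi(x')-\varphi(x))(x'-x),$$
as one sees by distinguishing whether $x'-x\le\gamma$. Using (17) and letting $\gamma\to0$, we find
$$\mathbb E\big[\delta^{-1}\tau_k\langle\mathbf 1,\varphi_{R'}(x_{k-1})\rangle\big]\le\mathbb E[\eta C]+o(1). \tag{19}$$

The *Gaussian process* is (16) with $\xi_k$ replaced by $\sqrt{v_k}Z_k$. Given $Z_0$, the recursion is a network, since the known shifts can be absorbed into its functions. By Lemma 3, the two processes have asymptotically the same conditional mean of $\varphi_R(x_k)$, and the same averages over agents of smooth bounded functions.

They also have the same conditional variance of $\psi_k$. To see this, write $\|X\varphi_R\|^2=\langle\varphi_R,X^{\mathsf T}X\varphi_R\rangle$, and treat the second factor as a further layer. That layer is bounded in norm, so a smooth truncation of it at a high level has uniformly small effect.

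### 3.4. Balance of energy and entropy

For the block containing $t$, define
$$\hat c=\mathbb E'\bar c,\qquad z=\|\mathbb E'\overline{A^\circ}\|,\qquad w=\mathbb E'\|\overline{A^\circ}-\mathbb E'\overline{A^\circ}\|^2,\qquad s^2=\mathbb E'\,\overline{\|A^\circ\|^2}.$$
Since $V$ varies slowly, we may evaluate $C$, $V$ and $\eta$ at the recorded value $C_k$. Jensen's inequality and Lemma 1(c) give
$$s^2\ge z^2+w,\qquad z\ge h(C)-o(1)\ \text{ in probability}. \tag{20}$$
Moreover $v_k/\delta\approx\eta^2\overline{\|A^\circ\|^2}$. Since $v_k$ is recorded, both sides are $\approx\eta^2s^2$. The last two terms of (18) are recorded too, so $w$ is asymptotically the conditional variance of $\psi_k$.

**Energy.** The function $P^{-1}\sum_i(c_i-m_i\log c_i)$ is bounded below, and is bounded above at time zero. Write $r_\mu=A_\mu/(\sqrt PV)$. The expected increment of this function, multiplied by $P$, is
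$$-\eta\langle A,Xc\rangle+\big\langle\sqrt P\,{\rm artanh}(\varepsilon r),Xm\big\rangle-\frac{C_*}2\sum_\mu\log(1-\varepsilon^2r_\mu^2).$$
The time average of its expectation is therefore at least $-o(1)$.

Replacing $\sqrt P\,{\rm artanh}(\varepsilon r_\mu)$ by $\eta A_\mu$ changes it by at most $K\min(|A_\mu|,A_\mu^2/\sqrt P)$. This has no effect in the limit, because the squared entries of $Xm=A^*-b$ are uniformly integrable. For the same reason $\langle A,A^*\rangle\approx\langle A^\circ,A^*\rangle$.

Put $V_0=\varepsilon C_*/2$. Since $C_*\le g'(0)$, condition (4) gives
$$1-V_0/V\ge1-V_0/W\ge2\varepsilon\max(1,\kappa). \tag{21}$$
In particular $\gamma_0=1-V_0/[(1-\varepsilon^2)W]$ is positive. Using $-\log(1-u)\le u/(1-u)$, we obtain
$$\mathbb E\big[\eta\big((1-V_0/V)s^2-h_*z\big)\big]+\gamma_0\,\mathbb E\big[\eta\|A-A^\circ\|^2\big]\le o(1). \tag{22}$$

**Entropy.** Let $p_k$ be the conditional density of $y_k$ in the Gaussian process, and let $E_G$ be the corresponding expectation. Let $S_k$ be its differential entropy divided by $P$, and put $I_k=E_G\|\nabla\log p_k\|^2$.

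The deterministic step is a diffeomorphism with Jacobian $\mathrm{Id}-\tau_kX{\rm diag}(\varphi'_{R'})X^{\mathsf T}$, and the columns of $X$ have unit length. Along the heat flow, entropy grows at half the Fisher information (de Bruijn's identity), and Fisher information decreases. Hence
$$S_k-S_{k-1}\ge\tfrac12v_kI_k-(1+K\delta R')\,\tau_kE_G\langle\mathbf 1,\varphi_{R'}(x_{k-1})\rangle .$$
By non-expansiveness the variance of $y_k$ per coordinate is at most $1/M+\sum_jv_j$. The total entropy gain in a window is thus at most $\frac12\log(1+M\sum_jv_j)$, whose mean is $O(\log M)$. Sum over blocks, divide by $M$, and use (19) and Lemma 3. This gives
$$\mathbb E\big[v_kI_k/(2\delta)\big]\le\mathbb E[\eta C]+o(1). \tag{23}$$

The divergence of $\psi_k$ with respect to $y_k$ is $\sum_i\varphi_R'(x_{k,i})$. Integration by parts therefore yields
$$-E_G\langle\nabla\log p_k,\psi_k-E_G\psi_k\rangle=E_G\langle\mathbf 1,\varphi'_R(x_k)\rangle\approx C. \tag{24}$$

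**Combining the two balances.** Take any weak limit of $(C,z,w,s,I_k)$, and call its last entry $I$. By (20), $s\ge g(0)>0$, so (23) shows that $I$ is finite almost surely. By (24) and Cauchy–Schwarz, $Iw\ge C^2$. Add $T$ times (23) to (22). Fatou's lemma gives
$$E[\eta\mathcal D]+\gamma_0\limsup\mathbb E\big[\eta\|A-A^\circ\|^2\big]\le0, \tag{25}$$
where
$$\mathcal D=s^2\big(1-V_0/V+\tfrac12\eta TI\big)-h_*z-TC .$$

**Lemma 4.** *Assume (4). Suppose $C,w,I\ge0$, $z\ge h(C)$, $s^2\ge z^2+w$ and $Iw\ge C^2$. Then $\mathcal D\ge0$, with equality only at*
$$C=C_*,\qquad z=h_*,\qquad w=TC_*,\qquad s^2=\sigma_*^2,\qquad I=C_*/T. \tag{26}$$

*Proof.* Put $Q=V_*-V_0$ and $\lambda=\sqrt{(V-V_0)/Q}$. Equation (5) gives $\varepsilon T/2=\theta^2Q$ and $Vh_*=Q(h_*\lambda^2+\theta C_*)$. By Cauchy–Schwarz,
$$s^2(\lambda^2+\theta^2I)\ge(z\lambda+\theta C)^2=(z+\theta C)(z\lambda^2+\theta C)-z\theta C(\lambda-1)^2. \tag{27}$$
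Since $V_0\le W$, we have $C\le Q\lambda^2$. Also $\lambda^2-1=(C-C_*)/Q$, so $C(\lambda-1)^2\le(C-C_*)^2/Q$. It follows that
$$V\mathcal D\ge(z+\theta C)\Big[(V-V_0)\big(z+\theta C-g(\theta)\big)-2\theta(C-C_*)^2\Big]. \tag{28}$$

Put $\beta=\nu B=\kappa W^2$. Because $(g^2)''\ge-2\beta$,
$$g(\theta+u)^2\ge g(\theta)^2+2g(\theta)C_*u-\beta u^2 .$$
Inserting this into (7) and optimising over $u$ gives
$$
\begin{aligned}
h(C)+\theta C-g(\theta)&\ge\frac{g(\theta)}\beta\Big[\sqrt{(\beta+C^2)(\beta+C_*^2)}-\beta-CC_*\Big]\\
&\ge\frac{g(\theta)(C-C_*)^2}{2\sqrt{(\beta+C^2)(\beta+C_*^2)}} .
\end{aligned}
$$
The square root is strictly less than $\max(1,\kappa)VV_*$, and $g(\theta)=2\theta V_*/\varepsilon$. By (21), the bracket in (28) is positive unless $C=C_*$ and $z=h_*$, where it vanishes.

In that case $\mathcal D=0$ requires equality in (27). This means $s^2=z^2+w$, $Iw=C^2$ and $w=\theta^2z^2I$, which gives (26). ∎

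*Proof of Theorem 1(a,b).* By (25) and Lemma 4, the five quantities converge in probability to the values (26), and $\mathbb E[\eta\|A-A^\circ\|^2]\to0$. In particular $C(t)\to C_*$.

By uniform integrability,
$$\mathbb E\|A^\circ(t)-\overline{A^\circ}\|^2=\mathbb E[s^2-z^2-w]\to0 .$$
Hence $\|A^\circ(t)\|^2\approx s^2\approx\sigma_*^2$. As $V\ge W$, this proves (b).

We now have $\|X\hat c+b\|\to h_*$ and $\langle\mathbf 1,\hat c\rangle\to C_*$ in probability. Lemma 1(d) and (12) give $\mathbb E\|\hat c-m\|\to0$. So the mean capital vector of a window, conditioned on the past, is close to $m$ on average over windows. The deviations from these conditional means are martingale differences. Their average vanishes by (12), since the number of windows diverges. This proves the claim about time-averaged capitals.

The vector in the definition of $H$ differs from the time average of $A$ by a martingale of mean square norm $O(P/t_N)$. Hence $H\to h_*^2$. ∎

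We record a consequence for later use. Since $0\le\mathbb E'\overline{c^\sharp}\le\hat c$, we have $\|\mathbb E'\overline{c^\sharp}\|^2\le\langle\mathbb E'\overline{c^\sharp},\hat c\rangle$. This tends to zero in probability, because $\mathbb E\|c^\sharp\|_1\to0$ and the $m_i^2$ are uniformly integrable. As $\overline{c^\sharp}$ is recorded, its own norm tends to zero as well. Then (15), (18) and uniform integrability give
$$A^\circ(t)\approx\psi_k,\qquad E_G\varphi_R(x_k)\approx m,\qquad E_G\psi_k\approx A^*. \tag{29}$$

### 3.5. Distribution of wealth

*Proof of Theorem 1(c).* By (24) and (26),
$$E_G\|T\nabla\log p_k+\psi_k-E_G\psi_k\|^2\to TC_*-2TC_*+TC_*=0 \tag{30}$$
in probability. We turn this into an identity for single agents.

Let $\mathcal S$ index the $\lfloor nf_0(\theta)\rfloor$ largest entries of $m$. Outside $\mathcal S$ the norm of $m$ tends to zero. By (29), positivity and uniform integrability, so does the norm of $\varphi_R(x_k)$. By (11) this holds for the Gaussian process too.

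We have $|\mathcal S|/P\to\nu f_0(\theta)<1$. By Lemma 2(c) and the method of moments, $X_{\mathcal S}^{\mathsf T}X_{\mathcal S}$ obeys the Marchenko–Pastur law. Its spectral projection $\Pi$ onto $[0,\gamma]$ therefore has rank $o(P)$, for some fixed $\gamma>0$.

By the Gaussian Poincaré inequality, the component of $\varphi_R(x_k)$ along any Euclidean unit vector has variance at most $KR^2(1+\sum_jv_j)$. The fluctuations of $\varphi_R(x_k)$ in the range of $\Pi$ are thus negligible.

Fix $\lambda\ge0$ and a bounded continuous $\phi$. Put $f_i=\phi(m_i)\exp(-\lambda e^{x_i})$ for $i\in\mathcal S$, and
$$\Psi=X_{\mathcal S}(X_{\mathcal S}^{\mathsf T}X_{\mathcal S})^{-1}(\mathrm{Id}-\Pi)f ,$$
with the inverse taken on the range of $\mathrm{Id}-\Pi$. This vector field has bounded norm, and its divergence in $y$ is $\sum_{\mathcal S}f_i'+o(P)$. Pair the vector in (30) with $\Psi$ and integrate by parts. The estimates just made give
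$$E_G\,\frac1P\sum_{i\in\mathcal S}\big[(\varphi_R(x_i)-m_i)f_i-Tf_i'\big]\to0 .$$
By (11) and (17), the same sum without the expectation tends to zero in probability for the game. We may replace $\varphi_R$ by $c$, and include the agents outside $\mathcal S$, at negligible cost.

Every limit of the empirical law therefore satisfies, almost surely,
$$E\Big[\phi(\mathsf m)\big((1+T\lambda)\mathsf c-\mathsf m\big)e^{-\lambda\mathsf c}\Big]=0$$
for a countable determining family of $\phi$ and $\lambda$. The conditional Laplace transform $L$ of $\mathsf c$ given $\mathsf m$ thus solves $(1+T\lambda)L'=-\mathsf mL$. Hence $L=(1+T\lambda)^{-\mathsf m/T}$. Lemma 1(b) supplies the law of $\mathsf m$. ∎

## 4. Stylised facts

Theorem 1(b) rules out volatility clustering in the range (4). It implies that the covariance of $Pr(t)^2$ with any uniformly bounded function of the earlier returns tends to zero. The time-averaged demands $A^*_\mu$ are Gaussian across patterns, by Lemma 1(b). One might therefore expect Gaussian returns, but this is not the case.

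**Theorem 2.** *Under the assumptions of Theorem 1, and for typical tables, the variables $Pr(t)^2$ are uniformly integrable. Every limit point of the law of $\sqrt P\,r(t)$ is the law of $\Sigma Z$, where $\Sigma\ge0$ is independent of $Z$, satisfies $E\Sigma^2=\sigma_*^2/V_*^2$, and is not almost surely constant.*

The limiting kurtosis is thus strictly greater than $3$, and possibly infinite. The ratio of the tail to that of the Gaussian with the same variance diverges. The mechanism is that each occurrence of $\mu$ multiplies $A_\mu$ by $1-\varepsilon C/V$. Patterns seen recently therefore have a different variance from the others.

*Proof.* Uniform integrability follows from that of the $(A^\circ_\mu)^2$, together with $\mathbb E[\eta\|A-A^\circ\|^2]\to0$. By (29) it remains to study a uniformly chosen entry of $\psi_k$. Write $\eta_*=\varepsilon/V_*$.

*Step 1: the response of a pattern to itself.* Put $H_k=X{\rm diag}(\varphi_R'(x_k))X^{\mathsf T}$, and define $H'_k\ge H_k$ in the same way with $R'$. The Jacobian of $\psi_k$ with respect to $\xi_j$ is $H_kQ_{kj}$, where
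$$Q_{jj}=\mathrm{Id},\qquad Q_{k+1,j}=(\mathrm{Id}-\tau_{k+1}H_k')Q_{kj}.$$
For $t$ in block $j$, let $J_{kt}$ be the average of this Jacobian provided by Lemma 3. Let $C_{kt}$ be the same average of ${\rm tr}\,H_k/P$. Put
$$G_{kt}=P^{-1}{\rm tr}\,J_{kt},\qquad \zeta_{kj}=\sum_{t\in j}(J_{kt}-G_{kt}\mathrm{Id})\,\omega_t .$$
The squared Hilbert–Schmidt norm of $Q_{kj}$ starts at $P$, and decreases in each step by at least $\tau_{k+1}{\rm tr}(Q_{kj}^{\mathsf T}H_kQ_{kj})$. Cauchy–Schwarz then gives
$$|G_{kt}|\le C_{kt},\qquad \sum_{k\ge j}\tau_{k+1}G_{kt}^2/C_{kt}\le1 ,$$
where the last block of the window is omitted from the sum.

Let $\bar C_k$ be the Gaussian mean of ${\rm tr}\,H_k/P$, given the record and $Z_0$. Call block $k$ *good* if it is not the last and $\delta\eta_*^2(\bar C_k+W/2)\le\tau_{k+1}/2$. Since $\eta_*(C_*+W/2)<\varepsilon\le1/2$, a block is good with probability tending to one.

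Set $\tilde G_{kt}=G_{kt}$ if $k$ is good and $C_{kt}\le\bar C_k+W/2$, and $\tilde G_{kt}=0$ otherwise. By (11), the second condition fails with probability at most $\mathcal L/P$. The kernel $\tilde G$ is predictable, is bounded by a constant independent of all cutoffs, and satisfies
$$\delta\eta_*^2\sum_k\tilde G_{kt}^2\le\tfrac12 . \tag{31}$$
Conditioning on $Z_0$ changes the Gaussian mean of $\psi_k$ by $O(R/\sqrt M)$. Hence (10) and (29) give
$$\psi_k\approx1_{\rm good}\Big[A^*+\sum_{j\le k}\zeta_{kj}+\sum_{j\le k}\sum_{t\in j}\tilde G_{kt}\omega_t\Big]. \tag{32}$$

*Step 2: the other patterns contribute Gaussian noise.* Define the *visit variables*
$$N_j=\sum_{t\in j}(e_{\mu'_t}-\mathbf 1/P),\qquad N_{kj}=\sum_{t\in j}\tilde G_{kt}(e_{\mu'_t}-\mathbf 1/P).$$
Let $P\to\infty$ with the other parameters fixed. We claim that, in every limit of the empirical law over patterns, $A^*$, the family $(\zeta_{kj})$ and the visit variables are independent, and the first two are centred Gaussian. Tightness follows from second moments.

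Fix a linear combination of all these vectors. Let $\Upsilon_t$ be its value with the sums stopped before round $t$, and put $\Phi_t=\langle\mathbf 1,e^{i\Upsilon_t}\rangle$. The increment of $\Upsilon_t$ has the form $J\omega_t+\gamma_t(e_{\mu'_t}-\mathbf 1/P)$. Here $J$ is an average of bounded combinations of centred words, and $\gamma_t$ is a bounded predictable scalar.

For entry $\mu$, the conditional mean of $e^{i(\Upsilon_{t+1}-\Upsilon_t)_\mu}$ is $1+\Gamma_t/P$ up to an error, where
$$\Gamma_t=-\frac1{2P}{\rm tr}\big(J\,{\rm diag}(u_t^2)J^{\mathsf T}\big)+\big(e^{i\gamma_t}-1-i\gamma_t\big).$$
The modulus of this error, averaged over $\mu$, is at most $\mathcal LP^{-3/2}$. Indeed, Lemma 2(b) controls the dependence of the variance of $(J\omega_t)_\mu$ on $\mu$. Lemma 2(a) controls its third moment, and also the entry $J_{\mu\mu}$ which couples the two parts of the increment.

Further, $\Phi_{t+1}-\Phi_t=i\langle e^{i\Upsilon_t},J\omega_t\rangle+O(\mathcal L/P)$ has mean square at most $\mathcal L/P^2$. The martingale part of $\Phi$ is therefore uniformly $O(\mathcal LP^{-1/2})$ in probability. Subtracting it and iterating gives
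$$\Phi_{\rm end}=\Phi_0\exp\Big(P^{-1}\sum_t\Gamma_t\Big)+o(1).$$
The first term of $\Gamma_t$ is a quadratic form in the coefficients of the $\zeta_{kj}$. The second depends only on the coefficients of the visit variables. By Lemma 1(b), $\Phi_0$ tends to a Gaussian characteristic function. This proves the claim.

*Step 3: closing the equation.* Define $Y_0=0$ and
$$Y_k=1_{\rm good}\Big[A^*+\sum_{j\le k}\zeta_{kj}-\eta_*\sum_{j\le k}N_{kj}\odot Y_{j-1}\Big].$$
For $t$ in block $j$ we have $u_t\approx-\eta_*\psi_{j-1}$. Subtract this definition from (32), use the orthogonality of martingale increments, and average over $k$. By (31), the finite number $d=(\mathbb E\|\psi_k-Y_k\|^2)^{1/2}$ satisfies $d\le d/\sqrt2+o(1)$. Hence $\psi_k\approx Y_k$.

Each entry of $Y_k$ is linear in the corresponding entries of $A^*$ and the $\zeta$'s. The coefficients are polynomials in the visit variables. By Step 2, its limit is centred Gaussian conditionally on the visit variables and the limiting empirical law. Scale mixtures of centred Gaussians are closed under weak limits. This gives the form $\Sigma Z$, and Theorem 1(b) gives the variance.

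*Step 4: the mixture is not trivial.* Fix a small $\ell>0$ and put $k_0=k-\lceil\ell/\delta\rceil$. Call the blocks $k_0+1,\dots,k$ *recent*. With probability tending to one they lie in the same window. Let $n_\mu$ count the recent rounds with $\mu'_t=\mu$. The event $\{n_\mu=1\}$ has limiting probability $\ell e^{-\ell}$.

Suppose that the limit of $\psi_{k,\mu}$ were Gaussian, necessarily of variance $\sigma_*^2$. By Step 3, its limits conditional on $\{n_\mu=1\}$ and on the complement are both scale mixtures. The mixing law of a scale mixture is unique, by uniqueness of Laplace transforms. Both conditional limits would therefore be Gaussian of variance $\sigma_*^2$. We show that this fails for small $\ell$.

Below, $\ell\to0$ is taken after (14). By (13) and uniform integrability, $\mathbb E\|\psi_k-\psi_{k_0}\|^2\to0$. Let $\psi^-$ be the conditional mean of $\psi_k$ at the end of block $k_0$. Then $\mathbb E\|\psi^--\psi_{k_0}\|^2\to0$ as well. On good blocks, (10) gives
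$$\psi_k\approx\psi^-+\sum_{j\ \rm recent}\zeta_{kj}+\sum_{t\ \rm recent}\tilde G_{kt}\omega_t . \tag{33}$$

For recent $j$, bounding the Hilbert–Schmidt norm by the operator and trace norms gives
$$\|\mathrm{Id}-Q_{kj}\|_{\rm HS}^2\le2\sum_{l=j}^{k-1}\tau_{l+1}{\rm tr}\,H'_l .$$
By (19) and (11) the right-hand side has mean $O(\ell P)$, while $\|H_k\|_{\rm HS}^2$ has mean $O(P)$. Thus $\mathbb E|G_{kt}-C_{kt}|=O(\sqrt\ell)$, and $\tilde G_{kt}\to C_*$ for recent rounds. Orthogonality of martingale increments now shows that the last sum in (33) has entries
$$-\eta_*C_*\,\psi_{k_0,\mu}\,(n_\mu-\ell),$$
up to an error of mean square $o(\ell)$. In particular this sum tends to zero in mean square, and by (33) so does the middle one.

Now condition on $\{n_\mu=1\}$. This does not change the joint law of $\psi^-_\mu$ and $\psi_{k_0,\mu}$, which are determined earlier. By Step 2 it does not change the limiting law of the middle sum. The error of mean square $o(\ell)$ remains negligible, because the event has probability of order $\ell$.

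The conditional law of $\psi_{k,\mu}$ therefore tends to a Gaussian of variance $(1-\eta_*C_*)^2\sigma_*^2$. As $0<\eta_*C_*<1$, this is a contradiction. ∎

## 5. Discussion and concluding remarks

We have determined the long-time order parameters and wealth distribution of the on-line game in the range (4). The invested fraction does more than set a time scale. Random information generates a temperature $T=\varepsilon\sigma_*^2/(2V_*)$, which is both the scale of the Gamma laws and a drag on logarithmic growth. The drag removes speculators whose advantage is small, and leaves the market more predictable than in the batch game.

The two stylised facts behave differently in this range. Non-Gaussian returns survive the limits of long times and large size, for a single typical strategy table. Volatility clustering does not survive.

Several questions remain. Condition (4) is sufficient, and we do not claim that it is sharp. We have not treated larger $\varepsilon$, the immediate neighbourhood of $\alpha_c$ at fixed $\varepsilon$, or the efficient phase. Theorem 2 neither identifies the law of $\Sigma$ nor shows that it is unique, and it makes no claim about power-law tails. Finally, the game with several strategies per agent [3] has a second source of noise, the switching of strategies, which our entropy balance does not include.
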